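# An Area Law for Feature Subspace Discovery: Minimax Limits from Log-Loss Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature subspaces have recently been ranked by the area under a learning curve (AULC), on the principle that informative features make data easy to learn. We show that such an area, taken for Bayes log-loss against sample size, determines what any method can discover. For every model with bounded likelihoods, the log-size of the shortest reliable list of candidate subspaces is the worst-case gap between prior entropy and the area between two learning curves. This covers every classification model under any known, arbitrarily dependent design. At fixed confidence and likelihood bound, the upper and lower bounds match up to a fraction $\varepsilon$ of the sample size $N$ and a remainder $O(\varepsilon^{-1}\log N)$. When the irrelevant features form an independent i.i.d. background with known law, the area gives a formula for exact recovery among $p$ features. It has the correct leading constant for every such model once $\log p$ dominates an explicit logarithmic remainder. We evaluate the threshold for smooth low-noise relations and for Madelon-like interactions.

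## 1 Introduction

A scientist who records $p$ observables often wants to know which of them govern a response, and may have far too few samples to learn the governing law. Anonymous (2026) proposes to answer this through *data learnability*, preferring the subspace whose learning curve has the smallest area. That work justifies a kernel version of the criterion for noiseless data, in fixed dimension and asymptotically. It also observes empirically that larger subspaces need more samples.

The question behind the proposal is whether learnability is one useful heuristic or the quantity that sets the limits of discovery. We prove the latter for the curve of log-loss against sample size. Informally,

$$\log(\text{number of candidates that cannot be ruled out})\approx\max_{\text{prior}}\big[\text{entropy of the subspace}-\text{area saved by knowing it}\big].\tag{1}$$

Fano's inequality gives a weak form of the lower bound in Eq. 1. The main difficulty is to attain it. An area is an average over a prior and over datasets, whereas recovery must succeed with high probability under every law. Moreover, the learner may still be learning when discovery becomes possible, so the area is not a sum of independent contributions. We overcome this by averaging over subsamples.

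Our main contributions are:

- We prove Eq. 1, non-asymptotically and in both directions, for every model with bounded likelihoods (Theorem 1). No smoothness, entropy or convexity condition is placed on the class.
- For $k$ informative features in an independent i.i.d. background with known law, we reduce exact recovery to learning curves on $k$ variables (Theorem 2). This gives the minimax sample size to first order when $\log p$ dominates the remainder. One rule, which is not told $k$, serves any countable list of classes.
- We compute thresholds in two systems where the area is nonlinear in the sample size. For example, consider a noiseless $\beta$-Hölder law, $\beta\ge1$, that depends non-degenerately on a fixed number $k$ of $p$ uniform features. Finding them takes $(1+o(1))\,(k^2/\beta)\log p/\log\log p$ samples.

## 2 Related Work

Cumulative log-loss underlies prequential inference (Dawid, 1984), and its relation to mutual information is classical (Haussler & Opper, 1997). Whitney et al. (2020) evaluate representations by an area under the loss-versus-data curve. The AULC of Anonymous (2026) instead integrates kernel variation against model complexity. We adopt the principle of that work but do not analyze its kernel statistic.

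The closest thresholds are the information-theoretic results on support recovery of Malyutov (1978), Aksoylar et al. (2017) and Scarlett & Cevher (2017). They compare the entropy of each part of the support with $n$ times a one-sample mutual information, and we borrow this division into parts. Such formulas are sharp when the law is known or the cost of learning it is of lower order. Universal decoding has a similar requirement (Feder & Lapidoth, 1998). Richer classes have been treated one at a time. Comminges & Dalalyan (2012) study smooth functions. Beretta et al. (2025) determine the complexity of selecting an approximately sufficient set for Boolean juntas, up to constants. Our formula holds class by class without assuming that the law can be learned. Some restriction to a class is needed, since sufficiency of a feature set is not universally testable (Sutherland, 2026).

Our proofs draw on strong converses. Ahlswede & Dueck (1976) pass from decoders to lists, and Venkataramanan & Johnson (2018) sharpen Fano's inequality with Rényi divergences. Liu et al. (2018) use reverse hypercontractivity (Mossel et al., 2013) to obtain a remainder of order $\sqrt n$. In feature discovery the entire area can be much smaller than $\sqrt n$. We therefore prove a reverse hypercontractive inequality for subsampling, using the standard tensorization argument; see Nair & Wang (2017) for the binary erasure channel. We also use the maximum-entropy equalizer principle (Grünwald & Dawid, 2004), bagged posteriors (Huggins & Miller, 2023), and comparison with simulated null features (Candès et al., 2018).

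## 3 The Area Law: A Minimax Framework

We observe i.i.d. samples $W_i=(X_i,Y_i)$ from $P_\theta$, $\theta\in\Theta$, and write $W^n=(W_1,\dots,W_n)$. The informative subspace $S=S(\theta)$ belongs to a finite family $\mathcal C$, such as all subsets of the $p$ features. Rules may be randomized, all maps are jointly measurable, and logarithms are natural.

**Assumption 1.** *(Bounded likelihood). There is a finite measure $\nu$, of total mass $q$, with respect to which every $P_\theta$ has a density satisfying $\eta\le f_\theta\le1$. The noise floor $\eta$ may be zero.*

For a known design, take $\nu=P_X\otimes\nu_Y$. Every classification model then qualifies, with $q$ the number of labels. Regression with $|m|\le R$ and $N(0,\sigma^2)$ noise qualifies with $q=1+2R/(\sigma\sqrt{2\pi})$, where $\nu_Y$ is the envelope of the Gaussian densities. Allowing an unknown design with density at most $\Gamma$ relative to a known law multiplies $q$ by $\Gamma$.

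Let $K(n,\gamma)$ be the least $K$ such that some rule, given $n$ samples, lists at most $K$ candidates and includes $S$ with probability at least $\gamma$ for every $\theta$. The sample complexity of exact recovery is $n^*(\gamma)=\min\{n\ge1:K(n,\gamma)=1\}$.

### 3.1 Learning Curves and the Area Deficit

For a prior $\pi$, put $f_\pi(w^n)=\int\prod_i f_\theta(w_i)\,d\pi(\theta)$. The area under the Bayes learning curve is

$$\mathrm{AULC}_\pi(n)=\sum_{t=0}^{n-1}\mathbb E_\pi\big[-\log f_\pi(W_{t+1}\mid W^t)\big].\tag{2}$$

For a known design, each term is the test log-loss for predicting $Y$ from $X$ after $t$ training samples. Define $\mathrm{AULC}_\pi(n\mid S)$ in the same way for the Bayes learner that is told $S$. The *area deficit* is

$$D(n)=\sup_\pi\Big\{H_\pi(S)-\big[\mathrm{AULC}_\pi(n)-\mathrm{AULC}_\pi(n\mid S)\big]\Big\}.\tag{3}$$

By the chain rule, the bracket equals $I_\pi(S;W^n)$. Hence $D(n)=\sup_\pi H_\pi(S\mid W^n)$.

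### 3.2 Discovery Capacity

With an independent background, the limit can be expressed through the informative features alone.

**Assumption 2.** *(Irrelevant background). $S$ is an arbitrary $k$-subset of the $p$ features. The other features are i.i.d. with a known law $\mu$ and independent of $(X_S,Y)$. The density $f$ of $(X_S,Y)$ with respect to $\mu^k\otimes\nu_Y$ lies in a class $\mathcal F$ closed under permutations of the $k$ features. Here $\eta\le f\le1$ and $\nu_Y$ has mass $q$.*

The informative features may be dependent, with unknown law. Number them $1,\dots,k$. For a prior $\pi$ on $\mathcal F$, let $\mathrm{AULC}_\pi(n;X_T)$ be Eq. 2 for the reduced observations $(X_T,Y)$, with reference measure $\mu^{|T|}\otimes\nu_Y$. Define

$$A_u(n)=\inf_\pi\big[\mathrm{AULC}_\pi(n;X_{u+1:k})-\mathrm{AULC}_\pi(n;X_{1:k})\big],\qquad \mathrm{Cap}(n)=\min_{1\le u\le k}\frac{A_u(n)}u.\tag{4}$$

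Thus $\mathrm{Cap}(n)$ is the smallest increase in area per deleted informative feature. It does not depend on $p$. If all features are i.i.d. $\mu$, the bracket in Eq. 4 is $I_\pi(X^n_{1:u};Y^n\mid X^n_{u+1:k})$.

### 3.3 Theoretical Properties

Fix integers $1\le n<N$ and $\delta\in(0,1/2]$, and set

$$\varepsilon=1-n/N,\qquad \ell_N=1+\log\min\{1/\eta,\;Nq\}.$$

The factor $\ell_N$ is bounded when there is a fixed positive noise floor, and is logarithmic otherwise. Proofs are in Appendix A.

**Theorem 1.** *(Area law). Under Assumption 1, with $\Delta=9\varepsilon^{-1}\ell_N\log(8/\delta)$,*

$$\log K(N,1-\delta)\le D(n)+\Delta,\qquad \log K(n,\delta)\ge D(N)-\Delta.\tag{5}$$

The remainder involves neither the number of candidates nor the complexity of the class. To pass to exact recovery, let $n_2\ge1$ be the least sample size at which every pair of hypotheses $\{S=s\}$ and $\{S=s'\}$, $s\ne s'$, can be distinguished with worst-case error at most $1/4$.

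**Corollary 1.** *(Exact recovery under dependent designs). Consider a sequence of models satisfying Assumption 1, and sample sizes with $n/(n_2\ell_n)\to\infty$. Exact recovery from $(1+o(1))n$ samples is possible with worst-case probability tending to one if and only if $D(n')=o(n/n_2)$ for some $n'=(1+o(1))n$.*

**Theorem 2.** *(Discovery capacity). Under Assumption 2, let $\Delta_k=10\varepsilon^{-1}\ell_N\log(32k/\delta)$.*

*(a) If $\log p\le\mathrm{Cap}(n)-\Delta_k$, then $n^*(1-\delta)\le N$.*

*(b) If $\log p>\mathrm{Cap}(N)+\Delta_k$, then $n^*(\delta)>n$.*

*(c) Let $\mathcal F_1,\mathcal F_2,\dots$ be classes with the same $\mu$, each with its own $k,q,\eta$. One rule on $N$ samples recovers $S$ with probability at least $1-\delta$ whenever the true law lies in some $\mathcal F_i$ whose capacity and remainder satisfy $\log p\le\mathrm{Cap}(n)-\Delta_k-2\log i$.*

**Corollary 2.** *(Sample complexity). Consider any sequence of models satisfying Assumption 2 for which*

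$$n_A=\min\{n\ge1:\mathrm{Cap}(n)\ge\log p\}$$

*is finite and $\log p/(\ell_{n_A}\log 2k)\to\infty$. Then $n^*(\gamma)=(1+o(1))\,n_A$ for every fixed $\gamma\in(0,1)$.*

With a fixed positive noise floor, the condition is just $p\to\infty$ and $k=p^{o(1)}$. The class may change arbitrarily with $p$.

### 3.4 The Selection Rule

The rule behind Theorem 1 is itself an AULC criterion. Fix a nearly least favorable prior $\pi$, and delete each sample with probability $\varepsilon/2$. On the remaining samples, compute the cumulative log-loss $\widehat{\mathrm{AULC}}(s)$ of the Bayes learner restricted to each candidate $s$. Normalize the weights $\pi(s)e^{-\widehat{\mathrm{AULC}}(s)}$, average them over the deletions, and keep the leading candidates. If $\eta<1/(Nq)$, a very small amount of noise is added first.

## 4 Thresholds for Specific Systems

We consider counterparts of two benchmarks used by Anonymous (2026). Proofs are in Appendix B.

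### 4.1 Smooth Scientific Relations

Fix $k$, $\beta\ge1$ and a sufficiently large $R$. Let $m:[0,1]^k\to\mathbb R$ range over the functions with $\beta$-Hölder norm at most $R$ that are non-degenerate in the following sense. When any one coordinate is uniform and the others are fixed, the value of $m$ has a density bounded by $R$. This holds, for example, if $m$ is monotone in each coordinate with slope at least $1/R$ in absolute value. Let $Y=m(X_S)+\sigma\xi$, with $\xi$ an independent standard Gaussian.

**Proposition 1.** *(Low-noise threshold). Let the features be i.i.d. uniform, $p\to\infty$ and $\sigma\to0$, with $\sigma=0$ allowed. For fixed $\gamma\in(0,1)$,*

$$n^*(\gamma)=(1+o(1))\,\frac{k\log p}{\min\{\log(1/\sigma),\ (\beta/k)\log\log p\}}.\tag{6}$$

*For $\sigma=0$, Eq. 6 also holds when the design is unknown and ranges over all laws on $[0,1]^p$ whose $2k$-dimensional marginal densities are at most a fixed $\Gamma\ge1$.*

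This quantifies the trade-off between sample size and dimension. For noiseless data the leading constant is $k^2/\beta$. One factor $k$ counts the subspaces, and the other reflects the slower learning curve.

### 4.2 Madelon-like Systems

Let the features be i.i.d. uniform on $\{\pm1,\dots,\pm d\}$, and let

$$Y=\xi\; t(|X_S|)\prod_{j\in S}\operatorname{sign}(X_j).$$

Here $t$ is an arbitrary unknown $\pm1$ table with $J=d^k$ cells, indexed by coordinatewise absolute values. The independent sign $\xi$ equals $-1$ with fixed probability $\eta\in[0,1/2)$. The case $d=1$ is parity. Let $h_c$ be the entropy of $c$ copies of one fair bit, each flipped independently with probability $\eta$.

**Proposition 2.** *(Interaction threshold). Suppose that $\log p/\log 2k\to\infty$ if $\eta>0$, or that $\log p/(\log 2k\cdot\log 2kJ)\to\infty$ if $\eta=0$. For fixed $\gamma\in(0,1)$, $n^*(\gamma)$ is $1+o(1)$ times the least $n$ with*

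$$J\,\mathbb E\big[c\log2-h_c\big]\ge k\log p,\qquad c\sim\mathrm{Bin}(n,1/J).\tag{7}$$

Without noise, discovery occurs when the expected number of repeat visits to cells reaches $k\log_2p$. If $k\log p=o(J)$, this gives $n^*\sim\sqrt{2Jk\log_2p}$, at which point almost all of the table is still unseen. This is an exact-constant counterpart, for this class, of the square-root law of Beretta et al. (2025).

## 5 Discussion

Under the stated assumptions, log-loss learnability is both necessary and sufficient for discovery. The area also accounts for inductive bias: by Theorem 2(c), competing with the $i$th of countably many classes costs only $2\log i$ in capacity.

The logarithmic remainder cannot be removed without a noise floor. Take $p=4$, $k=1$, Bernoulli$(1/(40n))$ features and $Y=X_S$. Then $\mathrm{Cap}(n)\ge(\log n)/40$. Yet $2n$ samples are entirely zero with probability at least $0.8$, so no rule has worst-case success above $0.45$.

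The results are information-theoretic, and we do not claim that the rules are efficient. The area must also be evaluated for each class. Theorem 1 does not cover unrestricted unknown designs, and Corollary 2 does not cover $k$ polynomial in $p$.

## A Theoretical Analysis for the Area Law

Assumption 1 gives $1\le q\le1/\eta$, so $\log q\le\ell_N$. Every predictive density is at most one, so its divergence from $\nu/q$ is at most $\log q$. Consequently, for all $\pi$ and $t$,

$$I_\pi(S;W_{t+1}\mid W^t)\le\log q.\tag{8}$$

### A.1 A subsampling inequality

Let $W^N$ be i.i.d. from any law. Form $Z$ by independently replacing each $W_i$ with an erasure symbol $*$, with probability $\rho\in(0,1)$. For a function $g$ of $Z$, write $\bar g(w)=\mathbb E[g(Z)\mid W^N=w]$. This is an average over erasure patterns and does not depend on the law of the data. Call $g$ *$B$-stable*, for $B\ge1$, if replacing one $*$ by any observation multiplies $g$ by at most $B$.

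**Lemma 1.** *(Subsampling inequality). Let $g$ be $B$-stable and bounded between positive constants. With $\lambda=\rho/(2+2\log B)$,*

$$\mathbb E\big[\bar g(W^N)^{-\lambda}\big]\cdot\mathbb E\big[g(Z)^\lambda\big]\le1.\tag{9}$$

*Proof.* First let $N=1$ and normalize $g(*)=1$. We claim that, for $0<v\le B$,

$$\phi(v):=\big((1-\rho)v+\rho\big)^{-\lambda}+(1-\rho)v^\lambda+\rho\le2.$$

We have $\phi(1)=2$, and $\phi'(v)$ has the sign of

$$\chi(v)=(1+\lambda)\log\big((1-\rho)v+\rho\big)-(1-\lambda)\log v.$$

For $v\le1$, concavity of the logarithm gives $\chi(v)\ge[2\lambda-\rho(1+\lambda)]\log v\ge0$. For $1\le v\le B$, use

$$\log\big((1-\rho)v+\rho\big)\le\log v-\rho(1-1/v),\qquad \log v\le(1+\log v)(1-1/v).$$

These give $\chi(v)\le(1-1/v)[2\lambda(1+\log B)-\rho]=0$, which proves the claim. Substituting $v=g(W_1)$ and taking expectations shows that the two factors in Eq. 9 sum to at most 2. Their product is therefore at most 1.

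For $N>1$, put $W'=(W_2,\dots,W_N)$. Let $G(z_1,W')$ be the average of $g$ over erasures of $W'$ only. It is $B$-stable in $z_1$. Then

$$\big(\mathbb E\,\bar g^{-\lambda}\big)^{-1}\ \ge\ \Big(\mathbb E_{W'}\big[(\mathbb E_{Z_1}G^\lambda)^{-1}\big]\Big)^{-1}\ \ge\ \mathbb E_{Z_1}\Big[\big(\mathbb E_{W'}G^{-\lambda}\big)^{-1}\Big]\ \ge\ \mathbb E\,g^\lambda.$$

The first step is the case $N=1$. The second is Jensen's inequality for the concave harmonic mean $V\mapsto(\mathbb E V^{-1})^{-1}$. The third is the induction hypothesis. □

In Sections A.2 and A.3 we assume $\eta>0$ and take

$$\rho=\varepsilon/2,\qquad B=1/\eta,\qquad b=1+\log(1/\eta),\qquad\lambda=\varepsilon/(4b).$$

The number $L$ of retained samples has mean $n+N\rho$ and variance at most $N\rho$. Markov's inequality for $N-L$, and the bound $(y-c)_+\le y^2/(4c)$ with $y=\mathbb EL-L$ and $c=N\rho$, give

$$\mathbb P(L\ge n)\ge1/2,\qquad\mathbb E(n-L)_+\le1/4.\tag{10}$$

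Define

$$f_\theta(z)=\prod_{i:z_i\ne*}f_\theta(z_i),\qquad a_\pi(s,z)=\int_{S(\theta)=s}f_\theta(z)\,d\pi,\qquad f_\pi(z)=\sum_sa_\pi(s,z)\ge\eta^N.$$

The posterior of $S$ given $Z$ is $g_\pi=a_\pi/f_\pi$. Revealing one sample does not increase $a_\pi$, and it multiplies $f_\pi$ by at least $\eta$. Thus $(a_\pi(s,\cdot)+\tau)/f_\pi$ is $B$-stable for every $s$ and every $\tau\ge0$.

### A.2 Sufficiency of the area

**Lemma 2.** *If $\eta>0$, then $\log K(N,1-\delta)\le D(n)+\frac14\log q+2+\lambda^{-1}\log(1/\delta)$.*

*Proof.* Let $H^*=\sup_\pi H_\pi(S\mid Z)$. The erasures are independent of the data, so Eqs. 8 and 10 give $H^*\le D(n)+\frac14\log q$.

We first find one score that is good in expectation for every $\theta$. Set $\tau=\eta^N/|\mathcal C|$ and $t=\tau/(1+\tau)$. Choose $\pi$ with $H_\pi(S\mid Z)\ge H^*-t$, and put $g=(a_\pi+\tau)/f_\pi$. Then $\sum_sg(s,z)\le2$ for every $z$.

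Fix $\theta$ and let $\pi'=(1-t)\pi+t\delta_\theta$, where $\delta_\theta$ is the point mass. Since cross-entropy is at least entropy,

$$\begin{aligned}H^*\ge H_{\pi'}(S\mid Z)&=(1-t)\,\mathbb E_\pi[-\log g_{\pi'}(S,Z)]+t\,\mathbb E_\theta[-\log g_{\pi'}(S,Z)]\\&\ge(1-t)(H^*-t)+t\,\mathbb E_\theta[-\log g_{\pi'}(S,Z)].\end{aligned}$$

The last expectation is therefore at most $H^*+1$. Also $g_{\pi'}\le\frac{(1-t)a_\pi+t}{(1-t)f_\pi}=g$. Hence

$$\mathbb E_\theta[-\log g(S,Z)]\le H^*+1\quad\text{for every }\theta.$$

Apply Lemma 1 under $P_\theta$ to $g(S(\theta),\cdot)$, and then Jensen's inequality:

$$\mathbb E_\theta\,\bar g(S,W^N)^{-\lambda}\le\big(\mathbb E_\theta\,g(S,Z)^\lambda\big)^{-1}\le e^{\lambda(H^*+1)}.$$

Let $x=H^*+1+\lambda^{-1}\log(1/\delta)$, and list all $s$ with $\bar g(s,W^N)\ge e^{-x}$. By Markov's inequality, the list omits $S$ with probability at most $\delta$. On every input it has at most $2e^x$ members. □

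The term $\tau/f_\pi$ is common to all candidates, so this ranking is the one in Section 3.4.

### A.3 Necessity of the area

**Lemma 3.** *If $\eta>0$, then $D(N)\le\log K(n,\delta)+(1+\lambda^{-1})\log(4/\delta)$.*

*Proof.* Apply a rule attaining $K=K(n,\delta)$ to the first $n$ retained samples, and list nothing if $L<n$. Let $\varphi(s,z)$ be the probability that $s$ is listed. Then $\sum_s\varphi(s,z)\le K$, and Eq. 10 gives $\mathbb E_\theta\varphi(S,Z)\ge\delta/2$.

Fix $\pi$. For each $\theta$ whose subspace has positive prior mass, set $r_\theta=(\mathbb E_\theta\,g_\pi(S,Z)^\lambda)^{1/\lambda}$. The average $\bar g_\pi(\cdot,w)$ is a probability vector on $\mathcal C$. The cross-entropy bound, followed by Jensen's inequality and Lemma 1 for each $\theta$, gives

$$H_\pi(S\mid W^N)\le\mathbb E_\pi[-\log\bar g_\pi(S,W^N)]\le\int\log\frac1{r_\theta}\,d\pi\le\log\int\frac{d\pi}{r_\theta}.\tag{11}$$

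Put $c=(4/\delta)^{1/\lambda}$. By Markov's inequality, $\mathbb P_\theta(g_\pi(S,Z)>cr_\theta)\le\delta/4$. Therefore

$$\mathbb E_\theta\frac{\varphi(S,Z)}{g_\pi(S,Z)}\ge\frac{\delta}{4cr_\theta}.$$

Because $g_\pi$ is the posterior, the $\pi$-average of the left side is at most $\mathbb E_\pi\sum_s\varphi(s,Z)\le K$. Thus $\int d\pi/r_\theta\le4cK/\delta$. Substitute this in Eq. 11 and take the supremum over $\pi$. □

### A.4 Removing the noise floor

*Proof of Theorem 1.* If $1/\eta\le Nq$, then $b=\ell_N$ and Lemmas 2 and 3 suffice.

Otherwise, independently replace each sample by a draw from $\nu/q$ with probability $\kappa=1/(2N^2q)$. Primes denote the resulting model. Its densities $(1-\kappa)f_\theta+\kappa/q$ lie in $[\kappa/q,1]$, so $b'\le2\ell_N$.

The replacements can be simulated, and none occurs among $n$ samples with probability at least $1-n\kappa\ge1/2$. Hence

$$K(N,1-\delta)\le K'(N,1-\delta),\qquad K'(n,\delta/2)\le K(n,\delta),\qquad D(N)\le D'(N).$$

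Revealing whether any replacement occurred adds at most $\log2$ of information. By Eq. 8,

$$I'_\pi(S;W^n)\ge(1-n\kappa)I_\pi(S;W^n)-\log2\ge I_\pi(S;W^n)-n^2\kappa\log q-\log2.$$

Thus $D'(n)\le D(n)+1$. Applying the two lemmas to the primed model gives

$$\begin{aligned}\log K(N,1-\delta)&\le D(n)+3+\tfrac14\ell_N+8\varepsilon^{-1}\ell_N\log(1/\delta),\\ D(N)&\le\log K(n,\delta)+(1+8\varepsilon^{-1}\ell_N)\log(8/\delta).\end{aligned}$$

Both remainders are at most $\Delta$. □

*Proof of Corollary 1.* Given $n'=(1+o(1))n$, apply Theorem 1 to $n'$ and some $N>n'$. Let $\varepsilon$ and $\delta$ tend to zero slowly enough that $n_2\Delta=o(n)$. Then $N=(1+o(1))n$.

If recovery is possible at $n'$, then $D(N)\le\Delta=o(n/n_2)$.

Conversely, let $D(n')=o(n/n_2)$. With $N$ samples we obtain a list of size $K$, with $\log K=o(n/n_2)$, that contains $S$ with probability at least $1-\delta$. Draw $r=\lceil8\log(K/\delta)\rceil$ fresh batches of size $n_2$, which use $o(n)$ samples. Compare each pair of listed candidates by majority vote over the batches. By Hoeffding's inequality, a listed $S$ wins all its comparisons except with probability $Ke^{-r/8}\le\delta$. □

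### A.5 Reduction to the informative features

Write $T=\{u+1,\dots,k\}$. By the chain rule, the bracket in Eq. 4 equals

$$\mathcal A_\pi(n)=\mathbb E_\pi\log\frac{f_\pi(X^n_{1:u},X^n_T,Y^n)}{f_\pi(X^n_T,Y^n)},\tag{12}$$

where the denominator integrates out the first $u$ features against $\mu$.

**Lemma 4.** *(Rejection of irrelevant blocks). For each $u$ there is a test on $N$ samples of $(X_{1:u},X_T,Y)$ with two properties. It accepts with probability at least $1-\delta$ under every $f\in\mathcal F$. It accepts with probability at most $2e^{-A_u(n)+\Delta}$ whenever $X_{1:u}\sim\mu^u$ is independent of $(X_T,Y)$, whatever the law of the latter.*

*Proof.* Consider an auxiliary model with $M=\lceil q^n\rceil$ blocks $V_1,\dots,V_M$ of $u$ features each, together with $(X_T,Y)$. For an unknown index $j^*$, the triple $(V_{j^*},X_T,Y)$ has a density in $\mathcal F$. The other blocks are independent draws from $\mu^u$. With $j^*$ as the target, this model satisfies Assumption 1 with the same $q$ and $\eta$.

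Conditional entropy is concave in the prior and invariant under cyclic shifts of the blocks. To compute the deficit, we may therefore take $j^*$ uniform and independent of $f\sim\pi$. Let $e_j$ be the ratio in Eq. 12 evaluated on block $j$. The posterior of $j$ is $e_j/\sum_ie_i$. Given $j^*$, we have $\mathbb Ee_j=1$ for $j\ne j^*$, and

$$\mathbb Ee_{j^*}\le\mathbb E\big[1/f_\pi(X^n_T,Y^n)\big]\le q^n\le M.$$

The conditional entropy of $j^*$ is thus

$$\mathbb E\log\sum_ie_i-\mathbb E\log e_{j^*}\le\log(2M)-A_u(n).$$

Theorem 1 supplies a list of at most $2Me^{-A_u(n)+\Delta}$ indices with coverage $1-\delta$.

To test a block, insert it at a uniformly random position among $M-1$ simulated blocks. Accept if that position is listed. Coverage gives the first property. Under independence the position is independent of the augmented data, which gives the second. □

*Proof of Theorem 2.* Part (a) is part (c) for a list of one class.

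*(c)* Use only the classes that satisfy the stated inequality. For such a class $\mathcal F_i$, of size $k$, apply Lemma 4 with $\delta$ replaced by $\delta_u=\frac\delta2(2k)^{-u}$. The remainder is then at most $0.9u\Delta_k$. Since $0.1\Delta_k\ge\log(32k/\delta)$, the probability of accepting an irrelevant block is at most

$$2e^{-u\,\mathrm{Cap}(n)+0.9u\Delta_k}\le\Big(\frac{\delta}{16kpi^2}\Big)^u.\tag{13}$$

Say that $\mathcal F_i$ accepts a $k$-set $s$ if every nonempty $U\subseteq s$ passes its test, with $s\setminus U$ in the role of $T$. Return a largest accepted set.

By closure under permutations, the true class rejects $S$ with probability at most $\sum_u\binom ku\delta_u\le\delta/2$.

It remains to exclude sets $s\ne S$ of size $k\ge|S|$. Such a set contains $u\ge1$ irrelevant features, and Eq. 13 applies to $U=s\setminus S$. For given $k$ and $u$ there are at most $\binom{|S|}{k-u}p^u\le(kp)^u$ such sets. The probability that any is accepted is at most

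$$\sum_{i\ge1}\sum_{u\ge1}\Big(\frac\delta{16i^2}\Big)^u<\frac\delta2.$$

*(b)* Suppose $n^*(\delta)\le n$. Theorem 1, with $\nu=\mu^p\otimes\nu_Y$, gives $D(N)\le\Delta$.

Fix $k-u$ members of $S$ in the role of $T$. Choose the other $u$ uniformly, and independently draw $f\sim\pi$. Mutual information is at most the average divergence from any fixed law. Taking the law with $\nu^N$-density $f_\pi(x^N_T,y^N)$ gives $I(S;W^N)\le\mathcal A_\pi(N)$. Therefore

$$\Delta\ge D(N)\ge\log\binom{p-k+u}u-A_u(N)\ge u\log(p/k)-A_u(N).$$

Dividing by $u$ and minimizing gives $\log p\le\mathrm{Cap}(N)+\Delta+\log k\le\mathrm{Cap}(N)+\Delta_k$. □

### A.6 Consequence for the sample complexity

*Proof of Corollary 2.* We first show that $\mathrm{Cap}(n)/n$ is nondecreasing. Let $V_i$ now denote the first $u$ informative features of sample $i$, and $O_i$ its remaining informative features and label. Then

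$$\mathcal A_\pi(n)=\sum_{i\le n}c_i,\qquad c_i=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V_i\mid V^{i-1},O^n)\,\|\,\mu^u\big).$$

Further conditioning increases expected divergence from a fixed law. With exchangeability, this gives $c_i\le c_{i+1}$. For $n'\le n$ it also gives $\mathcal A_\pi(n')\le\sum_{i\le n'}c_i\le(n'/n)\mathcal A_\pi(n)$. Taking infima proves the claim.

Eq. 12 gives $\mathrm{Cap}(n)\le n\log q$, so $n_A\ge\log p/\ell_{n_A}\to\infty$. Fix $\zeta\in(0,1/2)$. For both pairs $(n,N)$ below, and fixed $\delta=\min\{\gamma,1-\gamma\}$, we have $\Delta_k=o(\log p)$.

For $n=\lceil(1+\zeta)n_A\rceil$ and $N=\lceil(1+\zeta)n\rceil$, we have $\mathrm{Cap}(n)\ge(1+\zeta)\log p$. Part (a) of Theorem 2 gives $n^*(\gamma)\le N$.

For $N=\lfloor(1-\zeta)(n_A-1)\rfloor$ and $n=\lfloor(1-\zeta)N\rfloor$, we have $\mathrm{Cap}(N)\le(1-\zeta)\log p$. Part (b) gives $n^*(\gamma)>n$. Let $\zeta\to0$. □

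## B Evaluation of the Thresholds

### B.1 Smooth relations

We use the theorem of Kolmogorov & Tikhomirov (1959): for $\omega\le1$, a $\beta$-Hölder ball on $[0,1]^k$ has a sup-norm $\omega$-net of log-cardinality $O(\omega^{-k/\beta})$. Put $\sigma_0=(\log p)^{-\beta/k}$. The area law handles $\sigma\ge\sigma_0$. Smaller noise needs a direct lower bound, because Assumption 1 degenerates as $\sigma\to0$.

*Proof of Proposition 1.*

**The case $\sigma\ge\sigma_0$.** In terms of differential entropy, $\mathcal A_\pi(n)=h(Y^n\mid X^n_T)-h(Y^n\mid X^n_{1:k})$.

The first term is at most $O(n)$, by the second moments of the labels. It is at least $-n\log R$, by conditioning further on $m$, $\xi^n$ and $X^n_{2:k}$.

The second term is at least $n\log\sigma$, by conditioning on $m$. For an upper bound, let $\omega=\max\{\sigma,n^{-\beta/k}\}$, and let $\hat m$ be a nearest element of an $\omega$-net. Then $H(\hat m)=O(n)$, and

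$$h(Y^n\mid X^n_{1:k})\le H(\hat m)+\tfrac n2\log\big(2\pi e(\omega^2+\sigma^2)\big)\le n\log\omega+O(n).$$

These bounds are uniform over priors. Thus, for every $u$,

$$n\log(1/\omega)-O(n)\le A_u(n)\le n\log(1/\sigma)+O(n).$$

Let $n_0=k\log p/\log(1/\sigma)$. For $n_0/2\le n\le2n_0$ we have $\log n\sim\log\log p$, and hence $\log(1/\omega)\sim\log(1/\sigma)$. It follows that $n_A\sim n_0$. Since $\ell_{n_A}=O(\log\log p)$, Corollary 2 gives Eq. 6.

**The case $0\le\sigma<\sigma_0$.** Adding noise up to level $\sigma_0$ gives the upper bound. For the lower bound, choose $S$ uniformly and draw

$$m(x)=\sum_{j=1}^kx_j+c\sum_{l\ge1}l^{-2}2^{-l\beta}\sum_{z\in\{0,\dots,2^l-1\}^k}U_{l,z}\,\psi(2^lx-z).$$

The $U_{l,z}$ are independent and uniform on $[-1,1]$. The bump is $\psi(x)=\prod_j(x_j(1-x_j))^{\lceil\beta\rceil+1}$ on the unit cube, and zero elsewhere. Bumps at one level have disjoint interiors, so level $l$ has Hölder norm $O(cl^{-2})$. For small $c$, every coordinate slope is at least $1/2$ and $m$ belongs to the class.

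Let $l_i\ge1$ be the first level at which $X_{i,S}$ is alone in its dyadic cell, and let $\psi_i\le1$ be the value of that cell's bump there. The coefficient of this bump affects only $Y_i$. Given the design, the noise and all other coefficients, the labels are independent and uniform on intervals. Hence the density of $Y^n$ given $S$ and the design is at most

$$F=\prod_{i=1}^n\frac{l_i^2\,2^{l_i\beta}}{2c\,\psi_i}.$$

For $l\ge1$ we have $\mathbb P(l_i>l\mid X_{i,S})=1-(1-2^{-lk})^{n-1}\le n2^{-lk}$. In particular, $l_i$ is independent of $X_{i,S}$. Therefore

$$\mathbb E\big(l_i-k^{-1}\log_2n\big)_+=O(1),\qquad\mathbb E\log l_i=O(\log\log n),\qquad\mathbb E\log(1/\psi_i)=O(1).$$

By Markov's inequality, $\log F\le a:=(\beta/k)n\log n+n\sqrt{\log n}$ with probability $1-o(1)$. Also $Y^n\in[-\log n,\log n]^n$ with probability $1-o(1)$. On each dataset, the output probabilities of a rule sum to at most one. Its average success probability is thus at most

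$$o(1)+e^a(2\log n)^n\Big/\binom pk.$$

This tends to zero for $n=\lfloor(1-\zeta)(k^2/\beta)\log p/\log\log p\rfloor$ and any fixed $\zeta\in(0,1)$.

**Unknown designs, $\sigma=0$.** The uniform design is allowed, so the lower bound persists. For the upper bound, let $\omega=n^{-\beta/k}$. Accept a $k$-set $s$ if some element $g$ of the $\omega$-net fits every label within $\omega$ from $X_s$. The true set is always accepted.

Any other $s$ omits a coordinate of $S$. Integrating over that coordinate first gives $\mathbb P(|m(X_S)-g(X_s)|\le\omega)\le2\Gamma R\omega$. The probability of accepting any wrong set is therefore at most $p^ke^{O(n)}(2\Gamma R\omega)^n$. This tends to zero for $n=\lceil(1+\zeta)(k^2/\beta)\log p/\log\log p\rceil$. □

### B.2 Madelon-like systems

*Proof of Proposition 2.* Once one informative feature is deleted, its sign makes the labels independent fair bits. Hence $H(Y^n\mid X^n_T)=n\log2$ for every prior and every $u\ge1$.

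Given all informative features, the sign-corrected labels in a cell with $c$ samples are noisy copies of one table entry. Their entropy is a concave, symmetric function of that entry's bias, so it is at most $h_c$. Subadditivity gives $H(Y^n\mid X^n_{1:k})\le J\,\mathbb Eh_c$, with equality for the uniform prior on tables. Thus every $A_u(n)$ equals the left side of Eq. 7, and the minimum in Eq. 4 is attained at $u=k$.

If $\eta>0$, then $\ell_{n_A}=O(1)$. If $\eta=0$, then $n_A\le J+k\log_2p+1$, so $\ell_{n_A}=O(\log2kJ+\log\log p)$. In this case the hypothesis also gives $\log 2k=o(\sqrt{\log p})$. In both cases Corollary 2 applies. □
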